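# IDENTIFICATION OF THE SPEED OF A PROPAGATING GRAPH FROM ITS FINAL SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the positive periodic speed $a$ in $y_t=a(x)\sqrt{1+y_x^2}$, $y(\cdot,0)=0$, is determined by the viscosity solution at a single time $T$. A final graph of class $C^1$ determines $a$ among all continuous speeds. For every $T$, with corners allowed, a $C^\infty$ speed with nondegenerate critical points is determined among all $C^\infty$ speeds. Neither hypothesis can be dropped. For each such speed and all large $T$, uniqueness fails in $C^k$ for every finite $k$, and there are distinct $C^\infty$ speeds with degenerate maxima and the same final graph. In every space dimension, the final graph determines a real analytic periodic speed among such speeds.

**Key words.** Hamilton–Jacobi equation, front propagation, inverse problem, unique continuation, optimal control

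**AMS subject classifications.** 35R30, 49L25, 49N45

## 1. Introduction

Let a curve start from a horizontal line and move with a normal velocity $a>0$ which is a periodic function of the horizontal coordinate. Its height is the viscosity solution $y_a$ of

$$y_t=a(x)\sqrt{1+y_x^2}\quad\text{in }\mathbb R\times(0,T],\qquad y(\cdot,0)=0,\tag{1.1}$$

which in general develops corners. Deckelnick, Elliott, and Styles [8] use (1.1) to model the etching of a layered material, and seek the speed by minimizing

$$\mathcal J_\delta(a)=\frac12\int_{-1}^1|y_a(\cdot,T)-y_T|^2+\delta\int_{-1}^1a_x^2\tag{1.2}$$

subject to $\alpha\le a\le\beta$. They obtain existence of minimizers, approximate controllability in a weak norm, and convergence of a discretization. They do not decide whether the final shape determines the speed. For an attainable target and $\delta=0$ this is the question of uniqueness of the optimal control. It also decides whether a medium can be inferred from a measured front, which is the aim in related work on etching [4] and tomography [14].

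We show that the answer depends on corners and on regularity.

1. If $y_a(\cdot,T)\in C^1$, then $a$ is determined among continuous speeds (Theorem 3.2).
2. If $a\in C^\infty$ has nondegenerate critical points, then for every $T$ it is determined among $C^\infty$ speeds (Theorem 4.5). The second speed need not be nondegenerate or close to $a$.
3. Let $a\in C^\infty$ have only critical points of finite order, and let $T$ be large. For every finite $k$, infinitely many $C^k$ speeds near $a$ give exactly the same final graph. If the global maxima of $a$ are degenerate, these speeds can be taken in $C^\infty$ (Theorem 5.4).
4. In any dimension, two real analytic periodic speeds with the same final graph coincide (Theorem 6.1).

Thus $a=2+\cos\pi x$ is the only $C^\infty$ speed which produces its final graph, but for large $T$ it is not the only $C^{100}$ one. Formally, the reason is that the linearized problem near a nondegenerate maximum at $x=0$ has solutions behaving like complex powers of $x$, with exponents of arbitrarily large real part. These are $C^k$ but not $C^\infty$. We turn the problem into an integral equation of Abel type with constant delay. A weighted estimate excludes smooth solutions, while the rays absorbed by a corner leave the freedom needed to construct the others.

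Recovery of the *initial datum* of a Hamilton–Jacobi equation from a final state is treated in [5, 6, 9]. Coefficients have been studied using other data, namely observations of suitably chosen solutions of a conservation law [13] and effective Hamiltonians [15]; see also the survey [18]. The closest classical problem is the inversion of travel times in a layered medium [12], which leads to a complete Abel transform. Ours is truncated at a point depending on the unknown. The classical nonuniqueness is caused by low velocity zones [10], whereas ours also occurs where the speed is strictly monotone. Linear Volterra equations with two variable limits are studied in [2]. The proof of Theorem 3.2 is a form of the length–area argument of Beurling [1] and is related to [17]. The local step in Theorem 4.5 is a nonlinear counterpart of results on small solutions of delay equations [11], and uses a division argument going back to Malgrange [16].

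Section 2 describes the final graph, and section 3 treats graphs without corners. Sections 4 and 5 contain the uniqueness and nonuniqueness theorems for smooth speeds. Section 6 concerns higher dimensions.

## 2. Formulation and representation of the state

### 2.1. Mathematical setting

A *speed* is a positive continuous function of period 2. For each speed, (1.1) has a unique Lipschitz viscosity solution [7]. We write

$$g=y_a(\cdot,T),\qquad n=1/a,\qquad q=n^2,$$

and call $g$ the *front*. A tilde marks objects belonging to a second speed $\tilde a$. Smooth means $C^\infty$, and a function is *flat* at a point if its Taylor series there is zero.

The optical length of a curve in the $(x,y)$-plane is the integral of $n$ with respect to arc length. For smooth $a$, the control representation of $y_a$ [3, Chapter III] is Fermat's principle: *the optical distance from $\{y=0\}$ to $(x,g(x))$ equals $T$.* This holds in every dimension.

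For $p>0$ set

$$c_p(z,x)=\Big|\int_z^x\sqrt{(q(s)/p^2-1)_+}\,ds\Big|,\qquad S(z,x)=Ta(z)-c_{n(z)}(z,x).$$

**LEMMA 2.1.** *For every speed, $g(x)=\max_zS(z,x)$.*

*Proof.* Let $w_z(x,t)=ta(z)-c_{n(z)}(z,x)$ and $w=\max_zw_z$. By periodicity it suffices to take $|z-x|\le2$. The functions $w_z$ are $C^1$ and uniformly Lipschitz, and

$$a(x)\sqrt{1+(\partial_xw_z)^2}=\max(a(z),a(x))\ge\partial_tw_z .$$

Hence $w$ is a viscosity subsolution with $w(\cdot,0)=0$. For $t>0$ a maximizing $z$ satisfies $a(z)\ge a(x)$, so $w$ solves the equation wherever it is differentiable. Since the right-hand side of (1.1) is convex in $y_x$, mollification shows that $w$ is also a viscosity supersolution. $\square$

### 2.2. Sources and flanks

The function

$$\partial_xS(z,x)=-\operatorname{sgn}(x-z)\sqrt{(q(x)/q(z)-1)_+}$$

is continuous. Therefore $g$ has one-sided derivatives, and $g'(x+)$ and $g'(x-)$ are the largest and smallest values of $\partial_xS(z,x)$ over the maximizers $z$. In particular $g'(\cdot+)$ is upper semicontinuous.

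A maximizer $z$ is a *source* of $x$ if $n>n(z)$ at all points other than $z$ of the closed segment between $z$ and $x$. Every maximizer satisfies $n(z)\le n(x)$. Replacing it by the point of this segment nearest to $x$ at which $n\le n(z)$, we obtain a source with the same values of $n$ and $\partial_xS$.

An interval $[x_0,x_1]$ is a *flank* if $g'(x_0+)=0$ and $g'(x+)<0$ for $x_0<x<x_1$. This notion depends only on $g$. The statements below have mirror images under $x\mapsto-x$, which we use freely.

**LEMMA 2.2.**

(a) *We have $g\ge Ta$, with equality wherever a one-sided derivative of $g$ vanishes. If $a\in C^1$ and $g(x)=Ta(x)$, then $a'(x)=0$.*

(b) *Let $z<x'<x$, where $z$ is a source of $x$. Then every source $z'$ of $x'$ satisfies $z'\le z$ and $n(z')\le n(z)$. In particular $g'(x'+)<0$.*

(c) *The sources of an interior point $x$ of a flank $[x_0,x_1]$ lie in $[x_0,x)$. A point with a source to its left is the right end of a flank.*

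*Proof.* (a) We have $S(x,x)=Ta(x)$, and a source with $\partial_xS=0$ must be $x$ itself. For $a\in C^1$ we have $S(z,x)=Ta(z)+O(|z-x|^{3/2})$, which gives the last claim.

(b) Put $p=n(z)$ and $p'=n(z')$. Then

$$g(x')-c_{p'}(x',x)\le S(z',x)\le g(x)=S(z,x')-c_p(x',x)\le g(x')-c_p(x',x).$$

As $n>p$ on $[x',x]$, it follows that $p'\le p$ and $g(x)<g(x')$. The first inequality excludes $z'\in(z,x]$. The second excludes $z'>x$, which would give $g(x)\ge S(z',x)\ge g(x')$.

(c) The sources lie to the left of $x$ because $g'(x+)<0$. By (b), none lies to the left of $x_0$. If $x$ has a source $z<x$, let $x_0\le z$ be the last point with $g'(x_0+)\ge0$, which exists by periodicity and semicontinuity. By (b), $g'(\cdot+)<0$ on $(x_0,x)$. Thus $g$ decreases there and $g'(x_0+)=0$. $\square$

## 3. Uniqueness in the absence of corners

Suppose that $g\in C^1$, and let $(x_0,x_1)$ be a component of $\{g'<0\}$. The function

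$$P=n/\sqrt{1+g'^2}$$

is continuous, and $n(z)=P(x)$ for every source $z$ of $x$. By Lemma 2.2(a), $P(x_i)=n(x_i)=p_i:=T/g(x_i)$ for $i=0,1$.

**LEMMA 3.1.** *Both $P$ and $n$ are nondecreasing on $[x_0,x_1]$.*

*Proof.* By Lemma 2.2(b), each interior point $x$ has a left neighborhood on which $P\le P(x)$. Being continuous, $P$ is nondecreasing. Moreover $P(x)\le T/g(x)<p_1$ for $x<x_1$.

If $n$ is not nondecreasing, there are $u<w$ in $[x_0,x_1]$ with $n(u)>n(w)=\min_{[u,x_1]}n=:p$. Let $x_*$ be the first point at which $P=p$. Then $x_*\ge w$, since either $w<x_1$ and $P(w)<p\le p_1$, or $w=x_1$ and $p=p_1$.

For $u<x<x_*$ we have $P(x)<p$, so the sources of $x$ lie in $[x_0,u)$. Letting $x\uparrow x_*$, we obtain a maximizer $z\le u$ for $x_*$ with $n(z)=p$. But $S(w,x_*)-S(z,x_*)=c_p(z,w)>0$, a contradiction. $\square$

**THEOREM 3.2.** *If two continuous speeds have the same front $g$ and $g\in C^1$, then they coincide.*

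*Proof.* On $\{g'=0\}$ both speeds equal $g/T$, so it suffices to consider $[x_0,x_1]$ as above. Put $\bar n=(n+\tilde n)/2$. For $h\in\{n,\tilde n,\bar n\}$ define

$$F_h(x,p)=\int_{x_0}^x\sqrt{(h^2-p^2)_+}+pg(x)-T,\qquad A_h(p)=\int_{x_0}^{x_1}\min\Big(\sqrt{(h^2-p^2)_+},\,p|g'|\Big).$$

In all three cases, $h$ and $h/\sqrt{1+g'^2}$ are nondecreasing from $p_0$ to $p_1$. For $p\in[p_0,p_1]$, the function $F_h(\cdot,p)$ is therefore smallest where $h/\sqrt{1+g'^2}=p$, and

$$\min_xF_h(x,p)=A_h(p)+pg(x_1)-T.\tag{3.1}$$

For $h=n$ this minimum is zero. Indeed, if $P(x)=p$ and $z\in[x_0,x]$ is a source of $x$, then $F_n(x,p)=p(g(x)-S(z,x))=0$. The same holds for $\tilde n$.

Now choose $z$ with $\bar n(z)=p$. The function $\sqrt{h^2-p^2}$ is jointly concave on $\{h\ge p\ge0\}$. Together with the monotonicity of $n$ and $\tilde n$, this gives

$$F_{\bar n}(x,p)\ge\tfrac12F_n(x,n(z))+\tfrac12F_{\tilde n}(x,\tilde n(z))\ge0.$$

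By (3.1), $A_{\bar n}\ge A_n=A_{\tilde n}$ on $[p_0,p_1]$. For other $p>0$ the three functions agree. Computing the area of a circular sector, we find

$$\int_0^\infty A_h(p)\,dp=\frac12\int_{x_0}^{x_1}h^2\arctan|g'| .$$

Since $n^2+\tilde n^2-2\bar n^2=(n-\tilde n)^2/2$, we conclude that $\int_{x_0}^{x_1}(n-\tilde n)^2\arctan|g'|\le0$. $\square$

**COROLLARY 3.3.** *Let the admissible controls in (1.2) be the periodic $H^1$ functions with values in $[\alpha,\beta]\subset(0,\infty)$. If $y_T\in C^1$ is the front of an admissible $a$, then any minimizers $a_\delta$ of $\mathcal J_\delta$ converge to $a$ in $H^1$ as $\delta\to0$.*

*Proof.* We have $\mathcal J_\delta(a_\delta)\le\delta\|a'\|_{L^2}^2$. Thus $\|a_\delta'\|_{L^2}\le\|a'\|_{L^2}$, and by Lemma 2.1 every weak limit point has front $y_T$. It equals $a$ by Theorem 3.2, and the norm bound gives strong convergence. $\square$

## 4. Uniqueness for smooth speeds

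### 4.1. Rays and a normal form

Let $a$ be smooth. The optical geodesic, or *ray*, which leaves $(z,0)$ vertically is the curve $x=\gamma(y)$ with

$$\gamma''=\frac{q'(\gamma)}{2q(z)},\qquad\gamma(0)=z,\quad\gamma'(0)=0,\qquad1+\gamma'^2=\frac{q(\gamma)}{q(z)}.\tag{4.1}$$

Suppose that $q'(z)>0$ and $q>q(z)$ on $(z,x]$. The ray then reaches the abscissa $x$ with optical length

$$\mathcal T(z,x)=\int_z^x\frac{q(s)\,ds}{\sqrt{q(s)-q(z)}}$$

and at height $S(z,x)+a(z)(\mathcal T(z,x)-T)$. Differentiation gives

$$\partial_zS(z,x)=-a'(z)\,(\mathcal T(z,x)-T).\tag{4.2}$$

We call a flank $[0,\ell]$ *regular* if $q'$ vanishes to finite order at $0$ and there is a smooth function $z$ on $[0,\ell]$ with the following properties: $z(0)=0$, $z'>0$, and for $x>0$ the point $z(x)<x$ is a source of $x$ with $q'(z(x))>0$.

On a regular flank, (4.2) shows that the ray $\gamma_x$ of optical length $T$ from $z(x)$ ends at $(x,g(x))$. Hence $g$ is smooth on $[0,\ell]$, and

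$$\gamma_x(g(x))=x,\qquad\gamma_x'(g(x))=-g'(x),\qquad q(z(x))=\frac{q(x)}{1+g'(x)^2}.\tag{4.3}$$

We define

$$\mathcal IW(x)=\int_0^{g(x)}W(\gamma_x(y))\,dy .$$

**LEMMA 4.1.** *If $[0,\ell]$ is a flank and $q'$ vanishes to finite order at $0$, then $[0,\ell']$ is regular for small $\ell'>0$.*

*Proof.* Since $Ta\le g<g(0)=Ta(0)$ on $(0,\ell)$, we have $q'>0$ on some $(0,\ell']$. For $x$ in this interval, $\mathcal T(z,x)\to\infty$ as $z\downarrow0$. By (4.2), a source $z$ of $x$ lies in $(0,x)$ and satisfies $\mathcal T(z,x)=T$. Thus $x=X(z)$, where $X(z)$ is the final abscissa of the ray of optical length $T$ from $z$. The map $X$ is smooth, and linearizing (4.1) gives $X'(0)=\cosh(\omega g(0))$ with $\omega^2=q''(0)/(2q(0))$. We take its local inverse. $\square$

The next lemma uses a theorem of Sternberg [19] and Takens [20]: *a germ of a smooth increasing diffeomorphism of $(\mathbb R,0)$ whose Taylor series is not that of the identity is the time-one map of a smooth vector field.*

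**LEMMA 4.2.** *On a regular flank there is a smooth function $\nu$, with $\nu(0)=0$ and $\nu>0$ on $(0,\ell]$, such that the following hold. Here $\theta\mapsto x_\theta$ denotes the flow of $-\nu\partial_x$ starting at $x$.*

(a) *The time-one map of this flow is $z$.*

(b) *The functions $q'/\nu$ and $g'/\nu$ are smooth on $[0,\ell]$. The first is positive on $[0,z(\ell)]$ and the second is negative on $[0,\ell]$.*

(c) *There is a smooth positive function $b$ on $[0,\ell]\times[0,1]$ such that*

$$\mathcal IW(x)=\int_0^1b(x,\tau)\,W(x_{1-\tau^2})\,d\tau .$$

*Proof.* By (4.1), $x-z(x)$ is comparable to $q'(x)$ near $0$. The quoted theorem provides $\nu$ near $0$, and we extend it to $[0,\ell]$ by the relation $\nu(z(x))=z'(x)\nu(x)$. This gives (a). Since $\nu(x)$ is comparable to $x-z(x)$, the claims about $q'/\nu$ follow.

For $x>0$ put $\Theta(y)=\int_{z(x)}^{\gamma_x(y)}ds/\nu(s)$. Then

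$$\Theta''+\nu'(\gamma_x)\Theta'^2=\frac{(q'/\nu)(\gamma_x)}{2q(z(x))},\qquad\Theta(0)=\Theta'(0)=0.$$

The coefficients are smooth up to $x=0$. At $x=0$ they are constant, the right-hand side is positive, and $\nu'(0)\ge0$. The solution then exists for all $y\ge0$ and has $\Theta'>0$ for $y>0$.

Consequently $\Theta$ is smooth in $(x,y)$ up to $x=0$, with $\Theta''(0)>0$, $\Theta'>0$ on $(0,g(x)]$, and $\Theta(g(x))=1$. So $\tau=\sqrt\Theta$ is a smooth change of variable, and (c) holds with $b=\partial y/\partial\tau$. Finally, $-g'(x)=\nu(x)\Theta'(g(x))$ by (4.3). $\square$

Note that $\nu(x_\theta)/\nu(x)=\partial_xx_\theta$ is smooth and positive up to $x=0$. We shall regard functions of $x\in(0,\ell]$ also as functions of

$$r=\int_x^\ell\frac{ds}{\nu(s)}\in[0,\infty),\qquad\partial_r=-\nu\partial_x .$$

The flow is translation in $r$, and a smooth function of $x\in[0,\ell]$ has bounded $r$-derivatives of all orders.

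### 4.2. A weighted estimate

Lemma 4.2 leads to the operators

$$\mathcal L_Bu(r)=\int_0^1B(r,\tau)\,u(r+1-\tau^2)\,d\tau .$$

If the amplitude vanishes at $\tau=0$, such an operator gains one derivative. Indeed, integration by parts gives

$$2\mathcal L_{\tau B}\,\partial_ru=B(r,0)u(r+1)-B(r,1)u(r)+\mathcal L_{\partial_\tau B}\,u.\tag{4.4}$$

Let $B_0=B_0(\tau)$ be smooth and positive with $B_0(0)=1$, and write $\mathcal L_0=\mathcal L_{B_0}$. Under the transform $\hat u(\sigma)=\int e^{\sigma r}u\,dr$, the operator $\mathcal L_0$ becomes multiplication by

$$K(\sigma)=\int_0^1B_0(\tau)e^{-\sigma(1-\tau^2)}d\tau=\overline{K(\bar\sigma)} .$$

**LEMMA 4.3.** *For $\operatorname{Re}\sigma\ge1$ and $\arg\sigma\ge-\pi/8$,*

$$2\sigma K(\sigma)=B_0(1)+i\sqrt{\pi\sigma}\,e^{-\sigma}+O(1/\operatorname{Re}\sigma).$$

*Proof.* Integration by parts shows that $B_0-1$ contributes $B_0(1)-1+O(1/\operatorname{Re}\sigma)$. The constant $1$ contributes $\sigma\int_0^1e^{-\sigma v}(1-v)^{-1/2}dv$. Deform $[0,1]$ into the two half-lines from $0$ and $1$ in the direction $e^{-i\pi/4}$. The first gives $1+O(1/|\sigma|)$, and the second gives exactly $i\sqrt{\pi\sigma}\,e^{-\sigma}$. $\square$

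**LEMMA 4.4.** *Let $\kappa>0$. There are $C$ and $\lambda_0$ such that, for $\lambda\ge\lambda_0$,*

$$\|e^{\lambda r}U\|_{L^2(\mathbb R)}\le C\|e^{\lambda r+\kappa|r|}\mathcal L_0\partial_rU\|_{L^2(\mathbb R)}$$

*whenever $U$ is smooth, vanishes for $r\le0$, and decays with its derivatives faster than every exponential.*

*Proof.* Put $F=\mathcal L_0\partial_rU$. Then $\hat U$ and $\hat F=-\sigma K\hat U$ are entire. By Lemma 4.3 and conjugation, for each $\sigma$ there is $D=D(\sigma)\in\mathbb C$ such that

$$2(\sigma+\zeta)K(\sigma+\zeta)=B_0(1)+De^{-\zeta}+o(1+|D|),\qquad|\zeta|\le\kappa,$$

uniformly as $\operatorname{Re}\sigma\to\infty$.

The functions $A+De^{-\zeta}$ with $|A|+|D|=1$ form a compact family of nonzero entire functions. Hence each of them has modulus at least a fixed positive constant on some circle $|\zeta|=\varrho\le\kappa/2$. For large $\operatorname{Re}\sigma$ it follows that $|(\sigma+\zeta)K(\sigma+\zeta)|\ge c>0$ on such a circle. The maximum principle and the mean value inequality yield

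$$|\hat U(\sigma)|^2\le C\max_{|\zeta|\le\kappa/2}|\hat F(\sigma+\zeta)|^2\le C\iint_{|\zeta|\le\kappa}|\hat F(\sigma+\zeta)|^2 .$$

Integrate over $\operatorname{Re}\sigma=\lambda$ and apply Plancherel's theorem. $\square$

### 4.3. The uniqueness theorem

**THEOREM 4.5.** *Let $T>0$, and let $a,\tilde a$ be smooth speeds with the same front. If $a''\ne0$ at every critical point of $a$, then $a=\tilde a$.*

*Proof.* By Lemma 2.2, every noncritical point of $a$ belongs to a flank or to the mirror image of one. It therefore suffices to show that $W=\tilde q-q$ vanishes on a flank $[0,\ell]$. Lemma 2.2(a) gives $W(0)=0$ and $q'(0)=0$. Since $q>q(0)$ on $(0,\ell)$, we have $q''(0)>0$.

*Step 1: $W$ is flat at $0$.* Otherwise $W$ has a strict sign on some $(0,x]$ with $x<\ell$. This step is symmetric in the two speeds, so assume $W>0$ there. Let $\tilde z\in[0,x)$ be a source of $x$ for $\tilde a$, and put $p=\tilde n(\tilde z)\ge n(\tilde z)$.

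If $n(x)\le p$, then $g(x)\ge T/p>\tilde g(x)$. If $n(x)>p$, there is $z\in[\tilde z,x)$ with $n(z)=p$, and $g(x)\ge S(z,x)>\tilde S(\tilde z,x)=\tilde g(x)$. Both cases contradict $g=\tilde g$.

*Step 2: an integral inequality.* By Step 1 and Lemma 4.1, a short initial part of the flank is regular for both speeds. We work on this part in Steps 2 and 3, using the coordinate $r$ of $a$. Here $\kappa:=\nu'(0)>0$, and both $x$ and $\nu$ are comparable to $e^{-\kappa r}$.

By Fermat's principle, the $\tilde n$-length of $\gamma_x$ is at least $T$, which is its $n$-length. Moreover $\tilde n\le n+W/(2n)$, and arc length on $\gamma_x$ is $n(\gamma_x)\,dy/n(z(x))$. Hence $\mathcal IW(x)\ge0$. Exchanging the speeds, we obtain

$$\int_0^{g(x)}W(\tilde\gamma_x(y))\,dy\le0\le\int_0^{g(x)}W(\gamma_x(y))\,dy.\tag{4.5}$$

As $\tilde z'(0)=z'(0)<1$, for small $x$ both rays lie over $J=[z(z(x)),x]$. By (4.3) they have the same Cauchy data at $y=g(x)$. By (4.1) and (4.3), the right-hand sides of their equations differ by $O(\|W\|_{C^1(J)})$. Gronwall's inequality gives $|\gamma_x-\tilde\gamma_x|\le C\|W\|_{C^1(J)}$. Hence (4.5) implies

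$$|\mathcal IW(x)|\le C\|W\|_{C^1(J)}^2.\tag{4.6}$$

*Step 3: $W$ vanishes near $0$.* Put $Y(r)=-\int_r^\infty W\,dr'$. By flatness, $Y$ and its derivatives decay faster than every exponential. The interval $J$ corresponds to $[r,r+2]$. Sobolev embedding and interpolation on this interval turn (4.6) into

$$|\mathcal IW|\le Ce^{2\kappa r}\|Y\|_{H^3}^2\le Ce^{2\kappa r}\|Y\|_{H^6}\|Y\|_{L^2}\le Ce^{-\kappa r}\|Y\|_{L^2(r,r+2)} .$$

By Lemma 4.2, $\mathcal IW/b(x,0)=\mathcal L_B\partial_rY$ with $B=b(x,\tau)/b(x,0)$. Let $B_0$ be the value of $B$ at $x=0$. The difference $B-B_0$ is $x\tau$ times a smooth function. So (4.4) gives, for large $r$,

$$|\mathcal L_0\partial_rY(r)|\le Ce^{-\kappa r}\mathcal MY(r),\tag{4.7}$$

where

$$\mathcal MY(r)=|Y(r)|+|Y(r+1)|+\int_0^1|Y(r+1-\tau^2)|\,d\tau+\|Y\|_{L^2(r,r+2)} .$$

Only shifts to the right occur, so $\|e^{\lambda r}\mathcal MU\|_{L^2}\le5\|e^{\lambda r}U\|_{L^2}$ for all $U$ and all $\lambda\ge0$.

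Let $U(r)=\vartheta(r)Y(r+r_0)$, where $\vartheta$ is smooth, zero for $r\le0$, and one for $r\ge1$. For $r\ge1$ we estimate $\mathcal L_0\partial_rU$ by (4.7). On $[-1,1]$ it is bounded, and for $r\le-1$ it vanishes. Lemma 4.4 gives

$$\|e^{\lambda r}U\|_{L^2}\le Ce^{-\kappa r_0}\|e^{\lambda r}U\|_{L^2}+C(r_0)e^\lambda ,$$

with $C$ independent of $r_0$ and $\lambda$. Fix $r_0$ so large that the first term can be absorbed, and let $\lambda\to\infty$. Then $U=0$ for $r>1$, so $W=0$ for small $x\ge0$.

*Step 4: continuation.* Suppose that $W=0$ on $[0,x_*]$ with $0<x_*<\ell$. Since $g'(x_*+)<0$, all maximizers for $x_*$, for either speed, lie to the left of $x_*$ at points of strictly larger speed. By compactness there is $\eta>0$ such that, for $x$ slightly larger than $x_*$, sources $z,\tilde z$ of $x$ for the two speeds lie in $[0,x_*)$ and satisfy $q(z),q(\tilde z)\le q(x_*)-\eta$.

We have $S(z,x)\ge\tilde S(z,x)$ and $S(\tilde z,x)\le\tilde S(\tilde z,x)$. Therefore

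$$\int_{x_*}^x\Big(\sqrt{\tilde q-\mu}-\sqrt{q-\mu}\Big)ds=\int_{x_*}^x\frac{W\,ds}{\sqrt{\tilde q-\mu}+\sqrt{q-\mu}}$$

is nonnegative for $\mu=q(z)$ and nonpositive for $\mu=q(\tilde z)$. It vanishes for some intermediate $\mu$. The factor multiplying $W$ is bounded below and has bounded derivative, uniformly in $x$ and $\mu$. Integrating by parts, we find that $Z(x)=\int_{x_*}^xW$ satisfies $|Z(x)|\le C\int_{x_*}^x|Z|$. Thus $W=0$ on a right neighborhood of $x_*$, and hence on all of $[0,\ell]$. $\square$

## 5. Nonuniqueness

Throughout this section $a$ is smooth and $a'$ vanishes to finite order at each of its zeros. There are then finitely many critical points per period. We look for $\tilde a$ in the form $a\circ\varphi^{-1}$.

### 5.1. The front at large times

**LEMMA 5.1.** *There is $T_1$ such that for $T\ge T_1$, after a translation and possibly a reflection, there is a regular flank $[0,\ell]$, with $\ell\le1$ and $a(0)=\max a$, which has the following property.*

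*Let $\varphi-\mathrm{id}$ be 2-periodic, zero on $[\ell,2]$, and of $C^2$ norm at most $1/2$. Put $\tilde a=a\circ\varphi^{-1}$. Suppose that, for every $s\in(0,\ell)$, the function $\tilde S(\varphi(\cdot),\varphi(s))$ has a local maximum of value $g(\varphi(s))$ in $(0,\min(s,z(\ell)))$. Then $\tilde g=g$.*

*Proof.* Let $0<\bar x\le2$ be consecutive global maximum points of $a$. At first let $\varphi$ be any diffeomorphism of $[0,\bar x]$ with $\|\varphi-\mathrm{id}\|_{C^2}\le1/2$. Near $0$ write $q=q(0)+\xi^{2j}$, where $j\ge1$ and $\xi$ is a smooth increasing coordinate. For small $0<z<x$, with $\zeta=\xi(z)$ and $\xi=\xi(x)$,

$$\tilde{\mathcal T}(\varphi(z),\varphi(x))=\int_z^x\frac{q\varphi'\,ds}{\sqrt{q-q(z)}}=\int_\zeta^\xi\frac{h(s)\,ds}{\sqrt{s^{2j}-\zeta^{2j}}},$$

where $h\ge c>0$ and $|h'|\le C$ uniformly in $\varphi$. After the substitution $s=\zeta\theta$ we can differentiate, obtaining

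$$\zeta\partial_\zeta\tilde{\mathcal T}=\int_\zeta^\xi\frac{(1-j)h+sh'}{\sqrt{s^{2j}-\zeta^{2j}}}\,ds-\frac{\xi h(\xi)}{\sqrt{\xi^{2j}-\zeta^{2j}}}.$$

For small $\xi$ the integral is negative if $j\ge2$ and at most $C\xi$ if $j=1$. Thus $\zeta\partial_\zeta\tilde{\mathcal T}\le-c/2$ for $x\le\varepsilon_0$, say. If $\varepsilon_0<x\le\bar x/2$, the additional integral over $[\varepsilon_0,x]$ contributes $O(\zeta^{2j})$ as $\zeta\to0$.

We can therefore fix $\varepsilon<\bar x/2$, independent of $\varphi$, such that $q'>0$ on $(0,\varepsilon]$, $q>q(\varepsilon)$ on $(\varepsilon,\bar x/2]$, and

$$\partial_z\big[\tilde{\mathcal T}(\varphi(z),\varphi(x))\big]<0\quad\text{for }0<z<\min(x,\varepsilon),\ x\le\bar x/2.\tag{5.1}$$

We require the mirror statements at $\bar x$ as well.

Sources of points in $[0,\bar x]$ lie in $[0,\bar x]$. Every maximizer satisfies $T\tilde a(z)\ge\tilde S(0,x)\ge T\max a-C$. Hence for $T\ge T_1$, with $T_1$ independent of $\varphi$, no maximizer lies in $\varphi([\varepsilon,\bar x-\varepsilon])$. Thus $\tilde g=\max(\tilde g_1,\tilde g_2)$ on $[0,\bar x]$, where

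$$\tilde g_1(x)=\max_{z\in\varphi([0,\varepsilon])}\tilde S(z,x),\qquad\tilde g_2(x)=\max_{z\in\varphi([\bar x-\varepsilon,\bar x])}\tilde S(z,x).$$

The first maximum is attained at some $z\le x$ and is nonincreasing in $x$. The second is attained at some $z\ge x$ and is nondecreasing.

Take $\varphi=\mathrm{id}$. Since $g_1(0)>g_2(0)$ and $g_1(\bar x)<g_2(\bar x)$, the two functions agree at some $\ell\in(0,\bar x)$. After a reflection we may assume $\ell\le\bar x/2$. For $x\in(0,\ell]$ we have $g(x)=g_1(x)$. The maximizer in $g_1(x)$ is not $0$ by (4.2), not $x$ by Lemma 2.2(a), and not $\varepsilon$ by the choice of $T_1$. By (5.1) it is the unique solution $z(x)\in(0,\min(x,\varepsilon))$ of $\mathcal T(z,x)=T$, and it is smooth with $z'>0$. Together with Lemma 4.1, this shows that $[0,\ell]$ is a regular flank.

Finally, let $\varphi$ be as in the statement. By (4.2) and (5.1), the assumed local maximum is the maximum defining $\tilde g_1(\varphi(s))$. So $\tilde g_1=g_1$ on $[0,\ell]$. Also $\tilde g_2=g_2$ on $[\ell,\bar x]$, where the speed is unchanged. Monotonicity gives $\tilde g=g$ on $[0,\bar x]$. The sources of points in $[\bar x,2]$ lie in $[\bar x,2]$, so the fronts agree there too. $\square$

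### 5.2. The equation for the perturbation

Fix $T\ge T_1$ and this flank, and use the notation of Lemma 4.2. Put

$$e(x)=b(x,0)\,(q'\nu)(z(x)),\qquad\mathcal Lu=\mathcal I(q'\nu u)/e.$$

Then $e/\nu^2$ is smooth and positive on $[0,\ell]$. Moreover $\mathcal L=\mathcal L_B$, where $B$ is smooth in $(x,\tau)$, equals $1$ at $\tau=0$, and has a positive value $B_0(\tau)$ at $x=0$. Let $\mathcal L_0$ and $K$ correspond to this $B_0$.

Fix $k\ge2$ and $m_0=k+2$. Choose $\lambda\ge1+k\|\nu'\|_\infty$ such that $K$ has no zero with real part $\lambda$. Write $\|u\|_m=\|e^{\lambda r}u\|_{H^m}$, and denote the corresponding space on the half-line or line by $H^m_\lambda$. Let $\mathcal Z=\bigcap_mH^m_\lambda(0,\infty)$, and let $\mathcal X$ consist of the elements of $\mathcal Z$ which are flat at $r=0$.

For $u\in\mathcal X$ set $f=\nu u$ and $\varphi=\mathrm{id}+f$. Then

$$|\partial_x^if|\le C_i\,\nu^{1-i}e^{-\lambda r}\|u\|_{i+1}.\tag{5.2}$$

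Since $\partial_r\log\nu=-\nu'$, we have $e^{-\lambda r}\le C\nu^k$. Extend $f$ by zero to $[\ell,2]$ and then periodically. The extension is $C^k$, with $\|f\|_{C^k}\le C\|u\|_{m_0}$, and is smooth away from $2\mathbb Z$. If $a''(0)=0$, then $\nu'(0)=0$, so the right-hand side of (5.2) tends to zero as $r\to\infty$ for every $i$. In that case $f$ is smooth everywhere.

**LEMMA 5.2.** *For $u\in\mathcal X$ with $\|u\|_{m_0}$ small there is $\mathcal N(u)\in\mathcal Z$ such that $\mathcal Lu=\mathcal N(u)$ implies $\tilde g=g$. For integers $m\ge m_0$,*

$$\|\mathcal N(u)\|_0\le C\|u\|_{m_0}^2,\qquad\|\mathcal N(u)\|_{m+1}\le C_m(\|u\|_{m-1})\,\|u\|_m,\tag{5.3}$$

*with nondecreasing functions $C_m$. Locally smooth convergence of such functions $u$ implies pointwise convergence of $\mathcal N(u)$.*

*Proof.* Put $M=q\circ z$ and $P=\sqrt M$, so that $M'/\nu$ is smooth and positive. Where necessary, we extend the given smooth functions on $[0,\ell]$ slightly beyond $\ell$. Define

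$$w(s,x)=\sqrt{(q(s)-M(x))_+},\qquad F(s,x)=\int_0^sw(\cdot,x)\varphi'+P(x)g(\varphi(s))-T.$$

For $s\ge z(x)$,

$$F(s,x)=P(x)\big[g(\varphi(s))-\tilde S(\varphi(z(x)),\varphi(s))\big].\tag{5.4}$$

The derivative $\partial_sF=\varphi'(s)[w(s,x)+P(x)g'(\varphi(s))]$ has the sign of $M_\varphi(s)-M(x)$, where $M_\varphi=q/(1+(g'\circ\varphi)^2)$.

To solve $M(x)=M_\varphi(s)$, put $x=s_\theta$ and write the equation as

$$\frac{M(s_\theta)-M(s)}{\nu(s)^2}=\frac{M_\varphi(s)-M(s)}{\nu(s)^2}.$$

The left side is smooth in $(s,\theta)$ up to $s=0$ and has negative $\theta$-derivative. By (4.3) and Lemma 4.2(b), the right side is a smooth function of $s$ and the value of $u$ at $s$, and it vanishes with $u$. Thus $\theta=\Lambda(s,u)$, where $\Lambda$ is smooth and $\Lambda(s,0)=0$.

In the coordinate $r$, the map $s\mapsto s_{\Lambda}$ is a diffeomorphism of $[0,\infty)$ which is $C^1$-close to the identity. Denote its inverse by $r\mapsto r+v(r)$, or by $x\mapsto\chi(x)=x_v$ in the original coordinate. Then $M_\varphi=M\circ\chi^{-1}$ is increasing, and $F(\cdot,x)$ is smallest at $\chi(x)>z(x)$.

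Suppose that $F(\chi(x),x)=0$ for all $x$. Then $F\ge0$, and by (5.4) the hypothesis of Lemma 5.1 holds for $s=\chi(x)$, with the local maximum at $z(x)$. Hence $\tilde g=g$.

For $f=0$ we have $F(x,x)=0$, and $w(x,x)=-Pg'(x)$. Integrating $\int_0^xwf'$ by parts and using $ds/w=dy/P$ along the ray, we obtain

$$F(\chi(x),x)=-\frac{\mathcal I(q'f)}{2P}+N,\qquad N=P\,[\,g\circ\varphi-g-g'f\,]+\int_x^{\chi}\partial_sF\,ds .$$

We therefore set $\mathcal N(u)=2PN/e$. The continuity statement is clear from this formula.

For $s=x_\theta$ with $\theta$ small, the function $w^2/\nu(x)^2$ is smooth in $(x,\theta)$, and it is positive by Lemma 4.2(b). Hence $w/\nu(x)$ and $\partial_xw=-M'(x)/(2w)$ are smooth in $(x,\theta)$. The bracket in $\partial_sF$ is $O(\nu(x)(|\theta|+|u(r+\theta)|))$. Consequently

$$|N|\le C\nu^2\|u\|_{m_0}(|u|+|v|),\qquad|v(r)|\le C|u(r+v(r))|,$$

which gives the first estimate in (5.3).

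When we differentiate $N$, the upper limit contributes nothing, because $\partial_sF(\chi,x)=0$. The terms containing $f'(x)$ cancel, leaving

$$N'=P'\,[\,g(\varphi(\chi))-g-g'f\,]-Pg''f+\int_x^\chi(1+f'(s))\,\partial_xw(s,x)\,ds .$$

Put $s=x_\theta$ in the integral and integrate the term with $f'$ by parts. This exhibits $N'/\nu$ as a finite sum of smooth functions of $x$, $v(r)$, and values $u(r+tv(r))$ with $t\in[0,1]$, and of integrals of such functions over $t$. All these functions vanish when $v$ and the values of $u$ do. No derivative of $u$ occurs.

By the chain rule, also applied to the equation defining $v$, an $r$-derivative of order at most $m$ of such a function is bounded by a sum of nonempty products of derivatives of $u$. Their orders $i_1,i_2,\dots\ge0$ satisfy $\sum(i_l-1)_+\le m-1$. As $m\ge4$, at most one order exceeds $m-2$. We estimate a factor of highest order in the weighted $L^2$ norm and the others uniformly. The maps $r\mapsto r+tv(r)$ are uniformly bi-Lipschitz and stay within distance one of the identity. Thus

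$$\|N'/\nu\|_m\le C_m(\|u\|_{m-1})\|u\|_m .$$

The identity $\partial_r(N/\nu^2)=-N'/\nu+2\nu'N/\nu^2$ now gives the second estimate. $\square$

### 5.3. The linear problem

**LEMMA 5.3.** *There is a linear map $\mathcal G:\mathcal Z\to\mathcal X$ with $\mathcal L\mathcal G=\mathrm{id}$ and $\|\mathcal GF\|_m\le C_m\|F\|_{m+1/2}$ for all $m\ge m_0$. The kernel of $\mathcal L$ in $\mathcal X$ is infinite-dimensional.*

*Proof.* By Lemma 4.3 and the choice of $\lambda$, $|K(\sigma)|$ is comparable to $|\sigma|^{-1/2}$ on $\operatorname{Re}\sigma=\lambda$. So $\mathcal L_0:H^m_\lambda(\mathbb R)\to H^{m+1/2}_\lambda(\mathbb R)$ is an isomorphism for every real $m$.

Let $\vartheta$ be smooth, zero for $r\le1/4$, and one for $r\ge1/2$. Extend the amplitude $B(r,\tau)\vartheta(r+1-\tau^2)$ smoothly from $r\ge0$ to the line, so that it equals $1$ at $\tau=0$ and equals $B_0$ for $r\le-1$. The resulting operator $\mathcal L_*$ satisfies $\mathcal L_*u=\mathcal L(\vartheta u)$ on $r\ge0$.

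The amplitude of $\mathcal L_*-\mathcal L_0$ vanishes at $\tau=0$ and tends to zero with all derivatives as $|r|\to\infty$. By (4.4) this operator gains one derivative in the whole scale, and by Rellich's theorem it is compact from $H^m_\lambda$ to $H^{m+1/2}_\lambda$. Hence $\mathcal L_*$ is Fredholm between these spaces.

For $m=m_0$ choose a bounded right inverse $\mathcal G_*$ of $\mathcal L_*$ on its range. Iterating the identity

$$u=\mathcal L_0^{-1}\mathcal L_*u-\mathcal L_0^{-1}(\mathcal L_*-\mathcal L_0)u,$$

whose last term gains half a derivative, we see that $\mathcal G_*$ satisfies the asserted bounds for all $m\ge m_0$. Let $E$ be an extension operator from the half-line which is bounded in all $H^m_\lambda$, $m\ge0$. Then $\vartheta\mathcal G_*E$ is a right inverse of $\mathcal L$ on a closed subspace of finite codimension in $H^{m_0+1/2}_\lambda(0,\infty)$.

We claim that $\mathcal L(C_c^\infty(0,\infty))$ is dense in $H^{m_0+1/2}_\lambda(0,\infty)$. A functional annihilating it is a distribution $\phi$, supported in $[0,\infty)$, which annihilates the range of $\mathcal L_*$. The same iteration for the transposed operators shows that $\phi$ is smooth on $\mathbb R$. Now

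$$\mathcal Lu(r)=\int_r^{r+1}Q(r,\rho)\,q'(x(\rho))\,u(\rho)\,d\rho ,$$

where $Q$ is smooth and positive for $0\le\rho-r<1$ and has an integrable singularity at $\rho-r=1$. Since $q'$ has finitely many zeros,

$$\int_{\rho-1}^\rho\phi(r)Q(r,\rho)\,dr=0\qquad\text{for all }\rho>0.$$

If $\phi\ne0$, let $r_1=\inf\operatorname{supp}\phi$. On $[r_1,r_1+1/2]$, differentiation in $\rho$ gives a homogeneous Volterra equation of the second kind for $\phi$. So $\phi=0$ there, a contradiction. This proves the claim.

The subspace above therefore has a complement with a finite basis $\mathcal Lu_i$, where $u_i\in C_c^\infty(0,\infty)$. Setting $\mathcal G\mathcal Lu_i=u_i$ completes the definition of $\mathcal G$.

Finally, for $u\in C_c^\infty(0,1/2)$ only values $\tau^2\ge1/2$ contribute to $\mathcal Lu$. Hence (4.4) gives $\|\mathcal G\mathcal Lu\|_{m_0}\le C\|u\|_{m_0-1/2}$. By Rellich's theorem, the map $u\mapsto u-\mathcal G\mathcal Lu$ has a finite-dimensional kernel on $C_c^\infty(0,1/2)$. Its range is thus an infinite-dimensional subspace of $\mathcal X\cap\ker\mathcal L$. $\square$

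### 5.4. Speeds with the same front

**THEOREM 5.4.** *Let $a$ be a smooth speed whose critical points are all of finite order. There is $T_1$ such that, for every $T\ge T_1$ and every finite $k$, each $C^k$ neighborhood of $a$ contains infinitely many speeds with the same front as $a$. They can be chosen to have the same range as $a$ and to be smooth except possibly at one point per period. If $a''$ vanishes at every global maximum point of $a$, they can be chosen smooth everywhere.*

*Proof.* We may assume $k\ge2$. Take $u_0\in\mathcal X$ with $\mathcal Lu_0=0$ and $\|u_0\|_{m_0}$ small, and put $\Phi(u)=u_0+\mathcal G\mathcal N(u)$. Interpolation in (5.3) gives, with $\epsilon_m=1/(2m+2)$,

$$\|\Phi(u)\|_m\le\|u_0\|_m+C_m(\|u\|_{m-1})\,\|u\|_{m_0}^{2\epsilon_m}\|u\|_m^{1-\epsilon_m}.$$

The last term is superlinear in $\|u\|_m$ for $m=m_0$ and sublinear for $m>m_0$. Take $R_{m_0}=2\|u_0\|_{m_0}$, and then choose $R_m$ large successively for $m>m_0$. Then $\Phi$ maps

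$$\mathcal C=\{u\in\mathcal X:\ \|u\|_m\le R_m\text{ for all integers }m\ge m_0\}$$

into itself. This set is convex and compact in $C^\infty[0,\infty)$.

If $u_i\to u$ in $\mathcal C$, then $\mathcal N(u_i)\to\mathcal N(u)$ pointwise and hence weakly in $H_\lambda^{m_0+1/2}$. Thus $\Phi(u_i)\to\Phi(u)$ weakly and, by compactness, in $\mathcal C$. The Schauder–Tychonoff theorem provides a fixed point $u$. It satisfies $\mathcal Lu=\mathcal N(u)$, so $\tilde a=a\circ\varphi^{-1}$ has front $g$ by Lemma 5.2. Its regularity and its closeness to $a$ follow from (5.2).

Since $u_0=u-\mathcal G\mathcal Lu$, different choices of $u_0$ give different maps $\varphi$. They also give different speeds. Indeed, an increasing diffeomorphism of $[0,\ell]$ which preserves $a$ fixes the finitely many critical points, and it is the identity between them because $a$ is injective there. $\square$

For $a=2+\cos\pi x$, the theorem shows that smoothness of $\tilde a$ in Theorem 4.5 cannot be replaced by any finite differentiability. For $a=2-\sin^4(\pi x/2)$, it shows that nondegeneracy cannot be omitted. All the speeds constructed obey any bounds $\alpha\le a\le\beta$ obeyed by $a$. So for the target $y_T=g$ they are all global minimizers of $\mathcal J_0$.

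## 6. Analytic speeds in higher dimensions

Consider $y_t=a(x)\sqrt{1+|\nabla y|^2}$, $y(\cdot,0)=0$, on $\mathbb R^d$, with $a$ positive and 2-periodic in each variable.

**THEOREM 6.1.** *For every $d\ge1$ and $T>0$, two real analytic speeds with the same front coincide.*

*Proof.* Let $g$ attain its maximum $H$ at $0$. By Fermat's principle, $H=T\max a=T\max\tilde a$, both speeds are maximal at $0$, and the only shortest curve to $(0,H)$ is vertical. For $x$ near $0$, shortest curves to $(x,g(x))$ are therefore rays starting near $0$. They solve (4.1) with $\nabla q$ in place of $q'$.

Put $\Omega=(D^2q(0)/(2q(0)))^{1/2}\ge0$. Linearization and the inverse function theorem show that $g$ is smooth near $0$ and that

$$\gamma_x(y)=A(y)x+O(|x|^2),\qquad A(y)=\cosh(y\Omega)\cosh(H\Omega)^{-1}.$$

Rays meet the front orthogonally, so $\nabla g(x)=-\gamma_x'(g(x))$ and $D^2g(0)=-\Omega\tanh(H\Omega)$. As $\omega\tanh(H\omega)$ is strictly increasing for $\omega\ge0$, we obtain $\tilde\Omega=\Omega$.

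Suppose that $W=\tilde q-q\not\equiv0$, and let $W_j$ be its first nonzero homogeneous Taylor term at $0$. The proof of (4.5) applies in any dimension. Comparing leading terms gives $\int_0^HW_j(A(y)x)\,dy=0$ for all $x$. In an eigenbasis of $\Omega$, this operation multiplies each monomial by a positive number. Hence $W_j=0$, a contradiction. $\square$

Applying Theorem 5.4 to speeds which depend only on the first coordinate, we see that "real analytic" cannot be replaced by "smooth" in any dimension.

## 7. Conclusion

For a one-dimensional periodic graph starting from a horizontal line, a $C^1$ final shape determines a continuous speed. With corners allowed, it still determines a smooth speed with nondegenerate critical points within the smooth class. At large times this fails in every class $C^k$, so a penalty on finitely many derivatives selects among speeds which fit the data equally well. Analytic speeds are determined within the analytic class in every dimension.

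Nonuniqueness has been proved here only for large $T$, and we do not know whether it always begins with the first corner. Discontinuous speeds have not been treated, and we leave open the analogues of Theorems 3.2 and 4.5 for $d\ge2$.
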